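# Dynamic Graph Connectivity via Sums of Random Node Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Ahn, Guha, and McGregor that a spanning forest of an $n$-node graph can be computed, with high probability, in one pass over a stream of edge insertions and deletions using $O(n\log^3 n)$ bits. In our sketch every node receives a random monomial as a label and stores the sum of the labels of its neighbors. This is repeated $O(\log n)$ times. For simple unweighted graphs, we show that:

1. These sums determine a spanning forest with high probability, within the same space bound, random bits included. The proof needs no $\ell_0$-sampler, hash family, pseudorandom generator, or separate checksum.
2. Consequently, $O(\log^3 n)$ non-adaptive products of the adjacency matrix with Boolean vectors determine a spanning forest with high probability.

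A signed version of the sketch extends the streaming result to multigraphs with polynomially bounded multiplicities.

## 1 Introduction

In this paper we revisit the basic result of *graph sketching*. Ahn, Guha, and McGregor [1, Theorem 3.1] showed that $O(n\log^3 n)$ bits of linear measurements suffice to recover a spanning forest of a graph. Because the measurements are linear, they can be maintained while edges are inserted and deleted. Nelson and Yu [9] proved that this space bound is optimal. Our aim is to simplify the proof.

**Edge-Based Sketches.** The proofs we know share one design. Each node summarizes a vector indexed by the $\binom n2$ possible edges. Adding the summaries over a set of nodes cancels the internal edges, and an outgoing edge is extracted from what remains. Borůvka's algorithm then assembles the forest. In [1] the extraction is delegated to the $\ell_0$-sampler of Jowhari et al. [6].

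The simplest complete versions known to us are the XOR-based structure of Gibb et al. [5], which builds on Kapron et al. [7], and the similar CubeSketch [14]. They subsample the edges at $O(\log n)$ rates using a pairwise independent hash function, and show that some rate is likely to isolate one edge of the cut. At each rate they store a sum of edge names, together with a checksum built from further hash functions to detect when isolation has failed. A polynomial fingerprint can also serve as the checksum [4]. Recent work on bounded-deletion streams [3] continues to use subsampling with fingerprints.

Hash functions are needed in this design because there is no room to store a random value for every possible edge. There is, however, room for a random value at every *node*. We show that one such value per round does the work of the subsampling hash, the edge name, and the checksum.

**Matrix-Vector Queries.** Sun et al. [11] observed that the sketch of [1] amounts to polylogarithmically many non-adaptive products with the signed incidence matrix. Auza and Lee [2] found a spanning forest using $O(\log^4 n)$ *adaptive* products with the adjacency matrix. They left open whether non-adaptive adjacency queries are much weaker than non-adaptive incidence queries for connectivity. Our sketch consists of non-adaptive adjacency queries, so for simple unweighted graphs a polylogarithmic number suffices in both models.

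### 1.1 Our Results and Roadmap

Section 2 defines the sketch and shows how it finds an edge across a cut. Section 3 proves the streaming theorem (Theorem 3.1) and gives the versions for matrix-vector queries and multigraphs. The proof of Theorem 3.1 uses only elementary probability and the existence of finite fields. It compares with the edge-based proofs as follows.

| Task | Edge-based proofs [5, 14] | This proof |
|---|---|---|
| Storing the randomness | Hash families on node pairs | Independent node labels, stored explicitly |
| Isolating a cut edge | Subsampling, analyzed under limited independence | One injection, the same for every cut size |
| Naming that edge | A sum of edge names | The leading term of a polynomial |
| Rejecting a non-edge | A checksum with its own hash functions | The same leading term |

There are two costs. We use $O(n\log^2 n)$ random bits rather than a polylogarithmic seed, and these are counted in the space bound. Also, the edge we find is not uniformly distributed over the cut. Connectivity does not need uniformity, but we make no claim about the multi-pass results of [1], which use sampling directly.

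**Sources of the Ideas.** Cancelling internal edges and running Borůvka's algorithm with fresh randomness in each round are taken from [1] (see also [7]). Placing random weights in exponents, so that a unique optimum can be read off an algebraic expression, is due to Mulmuley, Vazirani, and Vazirani [8]. The injection in Lemma 2.1 is Ta-Shma's proof of their Isolation Lemma [13], adapted to geometric weights. Lemma 2.2 is a two-variable case of the Schwartz–Zippel argument [10]. Swartworth and Woodruff [12] used product-structured measurements for 1-sparse recovery and singleton testing in tensors. What is new, to our knowledge, is the node-label sketch and the observation that a single leading term isolates, names, and verifies a cut edge.

## 2 Computation with Node Labels

Let $G=(V,E)$ be a simple graph with $V=[n]$ and $n\ge2$. For $S\subseteq V$, let $E_S$ be the set of edges with exactly one endpoint in $S$. Let $\mathbb F$ be the field with $2^k$ elements, where $k=O(\log n)$ will be chosen later. Addition in $\mathbb F$ is the XOR of $k$-bit strings.

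**Definition 1 (Label sketch).** *Give each node $v$ the label*
$$y_v=r_vX^{h_v}\in\mathbb F[X],$$
*where $r_v$ is uniform in $\mathbb F\setminus\{0\}$, $\Pr[h_v=j]=2^{-j-1}$ for $j=0,1,2,\dots$, and all choices are independent. Node $v$ stores the polynomial*
$$z_v=\sum_{u:\,uv\in E}y_u .$$

To query a set $S$, multiply each node's sum by its own label and add. An edge $uv$ inside $S$ contributes $y_uy_v$ twice, and the two copies cancel. Hence
$$P_S:=\sum_{v\in S}y_vz_v=\sum_{uv\in E_S}y_uy_v. \tag{1}$$

**Definition 2.** *A set $S$* reports *the pair $(a,b)$ if $a\in S$, $b\notin S$, and $y_ay_b$ is the leading term of $P_S$, coefficient included. If $P_S=0$, nothing is reported.*

The next two lemmas concern a set $S$ that is fixed before the labels are drawn.

**Lemma 2.1.** *If $E_S\neq\emptyset$, then $S$ reports an edge of $G$ with probability at least $1/4$.*

*Proof.* Give each edge $uv\in E_S$ the weight $h_u+h_v$. If there is a unique heaviest edge, then by (1) it supplies the leading term of $P_S$ and is reported.

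For each possible exponent vector $h$, choose a heaviest edge $ab\in E_S$, and obtain $h'$ by adding $1$ to $h_a$ and to $h_b$. The weight of $ab$ rises by $2$ and every other weight rises by at most $1$. So $ab$ is the unique heaviest edge under $h'$. In particular $h'$ determines $ab$, and hence $h$, so the map $h\mapsto h'$ is injective. Since $\Pr[h']=\Pr[h]/4$, the probability of a unique heaviest edge is at least $\sum_h\Pr[h]/4=1/4$. □

**Lemma 2.2.** *If $a\in S$, $b\notin S$, and $ab\notin E$, then $S$ reports $(a,b)$ with probability at most $2/(|\mathbb F|-1)$.*

*Proof.* Fix every random choice except $r_a$ and $r_b$. No edge contains both $a$ and $b$. So by (1), the coefficient of $X^{h_a+h_b}$ in $P_S$ is $\alpha r_a+\beta r_b+\gamma$ for some constants $\alpha,\beta,\gamma$. A report requires this coefficient to equal $r_ar_b$, that is,
$$(r_a-\beta)\,r_b=\alpha r_a+\gamma .$$
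We have $r_a=\beta$ with probability at most $1/(|\mathbb F|-1)$. For any other value of $r_a$, at most one value of $r_b$ solves the equation. □

## 3 Connectivity and Applications

### 3.1 Connectivity

The input is a stream of edge insertions and deletions that starts from the empty graph and keeps the graph simple. As usual, the stream does not depend on the algorithm's random choices. Let $G$ be the final graph.

Figure 1 gives the algorithm. Each round uses its own copy of the sketch, so the sets queried in a round are independent of that round's labels.

> **Algorithm LABEL-FOREST**
>
> 1. Draw the labels for $t=6k$ independent copies of the label sketch. Give up if any exponent $h_v$ is at least $k$. Set every $z_v$ to $0$.
> 2. When $uv$ is inserted or deleted, add $y_u$ to $z_v$ and $y_v$ to $z_u$ in every copy.
> 3. At the end of the stream set $F=\emptyset$. For $i=1,\dots,t$:
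>    - (a) Record the connected components of $(V,F)$.
>    - (b) For each recorded component $S$, add to $F$ each pair that $S$ reports in copy $i$, unless its endpoints are already connected in $F$.
> 4. Return $F$.

*Figure 1: The LABEL-FOREST Algorithm*

**Theorem 3.1.** *For every constant $c>0$, there is a single-pass algorithm that returns a spanning forest of a dynamic simple graph, and hence its connected components, with probability at least $1-n^{-c}$. It maintains a linear sketch and uses $O(n\log^3 n)$ bits, including its random choices.*

*Proof.* Run LABEL-FOREST with $k=\lceil 2(c+2)\log_2 n\rceil+12$.

*Space.* Each of the $tn$ polynomials $z_v$ has at most $k$ coefficients of $k$ bits, for a total of $6nk^3$ bits. The labels take $O(nk^2)$ bits. Step 3 needs another $O(n\log n+k^2)$ bits, since it can test the pairs one at a time.

*Giving up.* Step 1 gives up with probability at most $tn2^{-k}$. We count this as a failure and analyze the algorithm with that check removed, so that the labels are exactly those of Definition 1.

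*False edges.* Condition on the copies before the $i$th. This fixes the components recorded in round $i$. A pair $(a,b)$ can be reported only by the component containing $a$. By Lemma 2.2 and a union bound over pairs and rounds, the probability that a non-edge is ever reported is at most $2tn^2/(2^k-1)$.

*Progress.* Call a component $S$ of $(V,F)$ *live* if $E_S\ne\emptyset$. Let $D_i$ be the number of live components after round $i$, so $D_0\le n$. Let $R_i$ be the number of components that report an edge of $G$ in round $i$. Under the same conditioning, Lemma 2.1 gives $\mathbb E[R_i]\ge D_{i-1}/4$.

At the start of round $i$, give mass $1/2$ to each of these $R_i$ components and mass $1$ to every other live component. Each component that is live after the round contains one that was live before it. Each component of mass $1/2$ is merged with the component at the other end of its edge, which was also live. So every live component after the round contains mass at least $1$, and
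$$D_i\le D_{i-1}-R_i/2 .$$
Therefore $\mathbb E[D_i]\le\frac78\,\mathbb E[D_{i-1}]$. Since $(7/8)^6<1/2$, we get $\Pr[D_t>0]\le\mathbb E[D_t]\le n2^{-k}$.

If none of these three failures occurs, then $F\subseteq E$ is acyclic and no edge of $G$ leaves any of its components. So $F$ is a spanning forest. Using $k\le 2^{k/2+1}$, the total failure probability is at most
$$tn2^{-k}+\frac{2tn^2}{2^k-1}+n2^{-k}\;\le\;31kn^2\,2^{-k}\;\le\;n^2\,2^{6-k/2}\;\le\;n^{-c}. \qquad\square$$

**Running Time.** An update changes two coefficients in each copy, so it costs $O(\log n)$ word operations. To list the reports of $S$, divide the leading term of $P_S$ by $y_a$ for each $a\in S$, and look up the quotient in a sorted table of labels. The labels within each copy are distinct except with probability $t\binom n2/(2^k-1)\le n^{-c}$ at most. When they are distinct, each lookup finds at most one node, and Step 3 takes $O(n\log^2 n)$ word and field operations.

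**Other Single-Pass Problems.** The algorithms in [1, Sections 3.2–3.4] for edge connectivity, bipartiteness, and approximate minimum spanning tree weight are reductions to a linear spanning forest sketch. LABEL-FOREST can be substituted in them directly.

### 3.2 Matrix-Vector Queries

If $A$ is the adjacency matrix of $G$, then the label sketch is $z=Ay$. Each label of degree less than $k$ is a string of $k^2$ bits, and labels are added by XOR. So one copy of the sketch consists of $k^2$ products $Ax \bmod 2$, where each $x\in\{0,1\}^n$ lists one bit of every label. These vectors do not depend on $G$, and there are $6k$ copies. This proves the following.

**Theorem 3.2.** *For every constant $c>0$, a spanning forest of a simple unweighted graph with adjacency matrix $A$ can be found with probability at least $1-n^{-c}$ from $O(\log^3 n)$ non-adaptive queries $x\mapsto Ax$ with $x\in\{0,1\}^n$. Only the parities of the answers are needed.*

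### 3.3 Multigraphs

In characteristic two an edge of even multiplicity vanishes. To keep such edges we obtain the cancellation from signs instead.

**Theorem 3.3.** *The guarantees of Theorem 3.1 also hold for loopless multigraphs whose final edge multiplicities are at most a known bound $W=\operatorname{poly}(n)$.*

*Proof.* Increase $k$ by $\lceil2\log_2(2W)\rceil$, and let $\mathbb F$ be a prime field with $2^k<|\mathbb F|<2^{k+1}$. For $u<v$, let $A_{uv}=-A_{vu}$ be the multiplicity of $uv$, and let $A_{vv}=0$. Maintain $z=Ay$ under the updates. By skew-symmetry, (1) becomes
$$P_S=\sum_{a\in S,\ b\notin S}A_{ab}\,y_ay_b .$$
For $a\in S$ and $b\notin S$, let $S$ report $(a,b)$ if the leading term of $P_S$ is $m\,y_ay_b$ for some integer $m$ with $0<|m|\le W$.

Lemma 2.1 holds as before, because nonzero multiplicities are nonzero in $\mathbb F$. The proof of Lemma 2.2 applies to each fixed $m$ after dividing by $m$, so its bound grows by a factor of at most $2W$. The larger $k$ absorbs this factor and is still $O(\log n)$. The rest of the proof of Theorem 3.1 is unchanged. □
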